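# Stability of constant states of the Korteweg–de Vries equation: The Neumann case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every constant $c$ is an equilibrium of the uncontrolled Korteweg–de Vries (KdV) equation on $(0,L)$ with $u_{xx}(0)=u_x(L)=u_{xx}(L)=0$. We ask what the critical set $\mathcal R_c$ of control theory means for this free dynamics. We give an exact formula for the number of unstable eigenvalues at $c$, in which the two families of critical lengths appear with opposite signs. We prove that $c$ is Lyapunov stable in $L^2(0,L)$ for the nonlinear equation if and only if $(1+c)L^2<\pi^2$. Finally, solutions that stay arbitrarily close to $c$ in $H^3$ can join constants on opposite sides of $c$ if and only if $L=m\pi/\sqrt{1+c}$ with $m\in\mathbb N^*$. These small solutions always go downward. We construct a family of them for every $m$ and find the asymptotic relation between their initial and final levels.

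## 1. Introduction

The KdV equation describes long waves of small amplitude in a shallow channel. On a bounded interval, its control properties depend on the length. Rosier [15] considered

$$
u_t+u_x+u_{xxx}+uu_x=0,\qquad u(0,t)=u(L,t)=0,\quad u_x(L,t)=h(t), \tag{1.1}
$$

and proved that the linearization at $0$ is exactly controllable precisely when $L$ lies outside

$$
\mathcal N=\Big\{\tfrac{2\pi}{\sqrt3}\sqrt{k^2+kl+l^2}:\ k,l\in\mathbb N^*\Big\}.
$$

The same set governs (1.1) when $h=0$. The $L^2$ norm is then nonincreasing, so the origin is stable for every length. Small solutions decay exponentially if $L\notin\mathcal N$ [13], and decay at various critical lengths was obtained in [4, 11, 16]. Recently, Niu and Xiang [12] proved that the linear decay rate is of order $|L-L_0|^2$ near $L_0\in\mathcal N$. We shall see that the situation is very different under Neumann conditions.

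### 1.1. Problem set

Consider

$$
\begin{cases}
u_t+u_x+u_{xxx}+uu_x=0,& x\in(0,L),\\
u_{xx}(0,t)=u_{xx}(L,t)=0,\quad u_x(L,t)=h(t).
\end{cases} \tag{1.2}
$$

For $h=0$, the equilibria are exactly the constants, by uniqueness for the stationary equation with Cauchy data at $x=L$. We call them *levels*. Put

$$
\mathcal R_c=\frac1{\sqrt{1+c}}\big(\mathcal N\cup\pi\mathbb N^*\big)\quad\text{if }c>-1,\qquad \mathcal R_c=\emptyset\quad\text{if }c\le-1.
$$

**Theorem A** (Caicedo, Capistrano-Filho, Zhang [1]). *For $c\neq-1$, the linearization of (1.2) at $c$ is exactly controllable in $L^2(0,L)$ if and only if $L\notin\mathcal R_c$.*

Capistrano-Filho and da Silva [2] fix $L$ and let the level vary. They observe that critical levels are isolated, and their approach to a critical level uses a trajectory that rests at a neighboring constant with the control switched off. This suggests two questions about the free equation.

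**Question $\mathcal A$.** *At which levels is such a rest stable, and how many unstable directions do the other levels have?*

**Question $\mathcal B$.** *Can a solution pass by itself from one side of a critical level to the other, while staying close to it?*

To our knowledge, neither has been studied. Local well-posedness of (1.2) is proved in [1, 3]. Global existence and decay of small solutions are known when $u_{xx}(0)=0$ is replaced by $u(0)=0$ [14], a condition that removes the line of equilibria. From now on $h=0$. No controllability result is used below.

### 1.2. Main results

The linearization at $c$ is

$$
\mathcal L_cw=-w'''-(1+c)w',\qquad \mathcal D=\{w\in H^3(0,L):\ w''(0)=w'(L)=w''(L)=0\}.
$$

Let $n(c)$ be the number of its eigenvalues with positive real part, counted with algebraic multiplicity. Set

$$
c_m=\frac{m^2\pi^2}{L^2}-1\quad(m\in\mathbb N^*),\qquad
r(c)=\#\Big\{(k,l)\in(\mathbb N^*)^2:\ k^2+kl+l^2=\frac{3(1+c)L^2}{4\pi^2}\Big\}.
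$$

Thus $L\in\mathcal R_c$ means that $c$ is one of the $c_m$ or that $r(c)>0$.

**Theorem 1.1.** *For every $L>0$ and $c\in\mathbb R$,*

$$
n(c)=\#\{m\in\mathbb N^*:\ c_m<c\}-r(c). \tag{1.3}
$$

*The spectrum of $\mathcal L_c$ on the imaginary axis reduces to a simple eigenvalue $0$ if and only if $L\notin\mathcal R_c$.*

Write $\|\cdot\|$ for the norm of $L^2(0,L)$. A level $c$ is *stable* if, for every $\varepsilon>0$, all data sufficiently close to $c$ in $L^2$ give global solutions with $\sup_{t\ge0}\|u(t)-c\|<\varepsilon$. The next result completes the answer to Question $\mathcal A$.

**Theorem 1.2.** *The level $c$ is stable if and only if $(1+c)L^2<\pi^2$. In that case there are $C,\gamma>0$ such that, whenever $\|u_0-c\|$ is small enough, some constant $c_\infty$ satisfies*

$$
|c_\infty-c|+e^{\gamma t}\|u(t)-c_\infty\|\le C\|u_0-c\|,\qquad t\ge0.
$$

A *connection from $c_-$ to $c_+$* is a nonconstant solution $u\in C(\mathbb R;\mathcal D)\cap C^1(\mathbb R;L^2)$ such that $u(t)\to c_\pm$ in $H^3$ as $t\to\pm\infty$. For $-1<\eta\le1$, let $g(\eta)$ be the abscissa of the centroid of

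$$
\Omega_\eta=\{(a,b)\in\mathbb R^2:\ a\ge-1,\ 3b^2+a^3-3a\le2\eta\},
$$

and let $g(-1)=1$. Define

$$
\Theta=\exp\int_{-1}^1\frac{5\,d\eta}{15\eta+27g(\eta)}. \tag{1.4}
$$

The denominator is positive by Lemma 4.4, so $1<\Theta<\infty$. Numerically, $\Theta\approx1.6$. Our answer to Question $\mathcal B$ is the following.

**Theorem 1.3.** *Let $L>0$.*

*(i) For every $c_*\in\mathbb R$ there is $\delta>0$ with the following property. If a connection satisfies $\sup_t\|u(t)-c_*\|_{H^3}<\delta$ and $c_+\ne c_*$, then $c_*=c_m$ for some $m$, and $c_+<c_m$.*

*(ii) Let $m\in\mathbb N^*$. For every $c_+<c_m$ close enough to $c_m$, there is a connection from some $c_->c_m$ to $c_+$ with $\sup_t\|u(t)-c_m\|_{H^3}=O(c_m-c_+)$. For these connections,*

$$
\lim_{c_+\uparrow c_m}\frac{c_--c_m}{c_m-c_+}=
\begin{cases}1,& m\text{ odd},\\ \Theta,& m\text{ even}.\end{cases}
$$

So the levels that arbitrarily small connections can cross are exactly those given by the family $\pi\mathbb N^*$, which the Neumann conditions add to Rosier's set.

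### 1.3. Heuristic and paper's outline

The linearized equation dissipates the form $\int(|f'|^2-(1+c)|f|^2)$ of $f=w_{xx}\in H^1_0$. This form gains a negative direction at each $c_m$. Dissipation tends to make modes of negative energy grow, a classical principle reviewed in [9]. At Rosier's lengths, some of these modes dissipate nothing and return to the imaginary axis. This explains the two terms of (1.3).

For the nonlinear equation we use a center manifold, as was done for (1.1) in [4, 16]. Here it contains a line of equilibria, and we meet the *bifurcations without parameters* of Fiedler, Liebscher and Alexander [5, 6]. Odd $m$ gives the transcritical type and even $m$ the Takens–Bogdanov type. The idea of rescaling the latter to an integrable third order equation and averaging comes from [5]. We must compute the coefficients for KdV and also control $(r(c_m)-1)/2$ additional rotating modes, whose number is unbounded in $m$.

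Section 2 collects the well-posedness theory. Section 3 proves Theorem 1.1. Section 4 constructs the trajectories and proves Theorems 1.2 and 1.3. Section 5 contains comments and open problems.

## 2. Overview of the well-posedness theory

Let $\mathcal Z_T=C([0,T];L^2)\cap L^2(0,T;H^1)$ and $\mathcal Y=\{f\in H^2:f'(L)=0\}$. The $\mathcal Z_T$ estimates below are known [1]. We recall their proof because it gives further information that we need.

For complex-valued $w\in\mathcal D$, integration by parts yields

$$
\begin{aligned}
2\operatorname{Re}\int_0^L(1+x)\bar w\,\mathcal L_cw={}&-3\|w'\|^2-|w'(0)|^2-2\operatorname{Re}\big(\bar w(0)w'(0)\big)\\
&+(1+c)\Big(\|w\|^2-\big[(1+x)|w|^2\big]_0^L\Big).
\end{aligned}
$$

Since $\|w\|_\infty^2\le C\|w\|\|w\|_{H^1}$, we obtain, locally uniformly in $c$,

$$
2\operatorname{Re}\int_0^L(1+x)\bar w\,\mathcal L_cw\le-\|w'\|^2+C\|w\|^2. \tag{2.1}
$$

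**Lemma 2.1.** *The operator $\mathcal L_c$ generates a $C_0$ semigroup $S(t)$ on $L^2$, and $\|S(\cdot)f\|_{\mathcal Z_T}\le C_T\|f\|$. For $0<t\le1$,*

$$
\|S(t)\|_{L^2\to H^1}+\|S(t)\|_{\mathcal Y\to\mathcal D}\le Ct^{-1/2}. \tag{2.2}
$$

*Proof.* By (2.1), $\lambda-\mathcal L_c$ is injective for large real $\lambda$. It is then surjective, being a third order differential operator with three boundary conditions. The Lumer–Phillips theorem in $L^2((1+x)dx)$ gives the semigroup, and integrating (2.1) in time gives the $\mathcal Z_T$ bound.

For $j=1,2$ we have $H_0^j\subset[L^2,\mathcal D]_{j/3}\subset H^j$, because $H^3_0\subset\mathcal D\subset H^3$ (see [10, Chapter 1]). Adding finitely many elements of $\mathcal D$ to $H_0^j$, and using the density of $\mathcal D$, identifies these two spaces as $H^1$ and $\mathcal Y$. In particular $S(t)$ is bounded on $H^1$, so

$$
t\|S(t)f\|_{H^1}^2\le C\int_0^t\|S(s)f\|_{H^1}^2\,ds\le C\|f\|^2.
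$$

Applying this also to $\mathcal L_cf$ gives $\|S(t)\|_{\mathcal D\to H^4}\le Ct^{-1/2}$. Interpolation gives the same bound from $\mathcal Y$ to $H^3$, and the range lies in $\mathcal D$ by density. ∎

Thus $S(t)$ is compact for $t>0$. Consequently each right half-plane contains finitely many eigenvalues of $\mathcal L_c$, and $S(t)$ decays exponentially on the spectral subspace associated with $\operatorname{Re}\lambda<0$.

With $u=c+w$, the free equation reads

$$
w_t=\mathcal L_cw-ww_x. \tag{2.3}
$$

The bound $\|vw_x\|_{L^1(0,T;L^2)}\le C\|v\|_{\mathcal Z_T}\|w\|_{\mathcal Z_T}$, Duhamel's formula and the contraction principle give the following statement.

**Proposition 2.2.** *Fix $T>0$. For small $w_0\in L^2$, equation (2.3) has a unique solution in $\mathcal Z_T$, which is a Lipschitz function of $w_0$. Moreover $w(T)=S(T)w_0+\mathcal G(w_0)$, where $\mathcal G$ vanishes on constants and*

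$$
\|\mathcal G(v_0)-\mathcal G(w_0)\|\le C(\|v_0\|+\|w_0\|)\|v_0-w_0\|. \tag{2.4}
$$

Let $E_0$ be the real spectral subspace of $\mathcal L_c$ associated with the imaginary axis.

**Proposition 2.3.** *For every $k\ge2$, equation (2.3) has a locally invariant $C^k$ manifold $\mathcal M\subset\mathcal D$, which is a graph over a neighborhood of $0$ in $E_0$ and is tangent to $E_0$ at $0$. The flow on $\mathcal M$ is given by a $C^k$ vector field. Every solution that is sufficiently small in $\mathcal D$ for all $t\in\mathbb R$ lies in $\mathcal M$.*

*Proof.* This is the conclusion of [7, Chapter 2, Theorem 2.9], for the spaces $\mathcal D\subset\mathcal Y\subset L^2$. The hypotheses of that theorem are as follows.

1. The linear part is bounded from $\mathcal D$ to $L^2$. The nonlinearity is $C^k$ from $\mathcal D$ to $\mathcal Y$ and vanishes at $0$ with its derivative.
2. The imaginary spectrum consists of finitely many eigenvalues of finite multiplicity, and the remaining spectrum is at positive distance from the axis.
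3. On the spectral complement of $E_0$, the equation $w_t=\mathcal L_cw+f$ has a unique solution $w\in C_\theta(\mathbb R;\mathcal D)$ for each $f\in C_\theta(\mathbb R;\mathcal Y)$, with a bound uniform for small $\theta\ge0$. Here $C_\theta$ denotes continuous functions with the supremum norm weighted by $e^{-\theta|t|}$.

The first holds because $(ww')'(L)=0$ for $w\in\mathcal D$. The second follows from compactness. For the third, let $\Pi_s$ and $\Pi_u$ be the stable and unstable projections. The solution is

$$
w(t)=\int_{-\infty}^tS(t-s)\Pi_sf(s)\,ds-\int_t^\infty e^{(t-s)\mathcal L_c}\Pi_uf(s)\,ds .
$$

The required bound follows from (2.2), the exponential decay, and the finite rank of $\Pi_u$. ∎

**Remark 2.4.** Put $\beta=1+c$. If $\beta>0$, the substitution $u=c+\beta\tilde u(\sqrt\beta x,\beta^{3/2}t)$ turns the free system into the same system on $(0,\ell)$, where $\ell=L\sqrt\beta$. The level $c+\beta A$ becomes the level $A$. Near a critical level we may therefore assume $c=0$ and $L=\ell$. We call this the *normalized setting*.

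## 3. The spectrum in the critical length

### 3.1. An auxiliary result

Let $F=F(y,\lambda)$ solve

$$
F'''+\beta F'=\lambda F,\qquad F(0)=F'(0)=0,\quad F''(0)=1,
$$

where primes denote $y$ derivatives. The solutions of $-w_{xxx}-\beta w_x=\lambda w$ with $w_x(L)=w_{xx}(L)=0$ are the multiples of

$$
w_\lambda(x)=1+\lambda\int_0^{L-x}F(y,\lambda)\,dy. \tag{3.1}
$$

Hence the eigenvalues of $\mathcal L_c$ are the zeros of $\lambda\Delta(\lambda)$, where $\Delta(\lambda)=F'(L,\lambda)$. Each eigenvalue has a single Jordan chain, formed by Taylor coefficients of $w_\lambda$ in $\lambda$. Its algebraic multiplicity is the order of the zero.

**Lemma 3.1.** *If $\Delta(\lambda)=0$, then*

$$
2(\operatorname{Re}\lambda)\,\mathcal Q=-|\lambda|^2|F(L,\lambda)|^2,\qquad \mathcal Q:=\int_0^L\big(|F''|^2-\beta|F'|^2\big)\,dy. \tag{3.2}
$$

*We have $\Delta(0)=0$ exactly when $c$ is one of the $c_m$. The nonzero imaginary zeros of $\Delta$ correspond bijectively to the pairs with $k\ne l$ counted by $r(c)$.*

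*Proof.* Since $F'$ vanishes at both ends, $\mathcal Q=-\lambda\int F\,\overline{F'}$. Multiplying by $\bar\lambda$ and taking real parts gives (3.2). The second assertion holds because $F'(\cdot,0)$ solves $f''+\beta f=0$ with $f(0)=0$ and $f'(0)=1$.

By (3.2), a nonzero imaginary zero satisfies $F(L)=F'(L)=0$. This is the overdetermined problem of [15], whose solution we recall in the form we need. It says that $F(\cdot+L)=\zeta F$ for some $\zeta\neq0$. Since $F,F',F''$ span the solution space, every solution has this property. Equivalently, the roots $\mu_j$ of $\mu^3+\beta\mu=\lambda$ are simple and $e^{\mu_jL}=\zeta$ for all $j$.

The roots have sum zero, so $\mu_j=i\xi_j$ with $\xi_j$ real. After ordering, $\xi_2-\xi_1=2\pi k/L$ and $\xi_3-\xi_2=2\pi l/L$ with $k,l\in\mathbb N^*$. Then

$$
\beta=\frac12\sum\xi_j^2=\frac{4\pi^2}{3L^2}(k^2+kl+l^2),\qquad\lambda=-i\xi_1\xi_2\xi_3.
$$

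These steps can be reversed. Finally, $\lambda$ determines $(k,l)$, and $\lambda=0$ exactly when $k=l$. ∎

### 3.2. Motion of the imaginary eigenvalues

**Proposition 3.2.** *In the normalized setting, the imaginary zeros of $\Delta$ continue to small levels $A$ as follows.*

*(a) Each nonzero one is simple, and its continuation satisfies $\operatorname{Re}\lambda(A)=\kappa A^2+O(A^3)$ for some $\kappa>0$.*

*(b) If $\ell=m\pi$ with $m$ odd, then $0$ is a simple zero and continues as $\lambda_0(A)=\frac\ell4A+O(A^2)$.*

*(c) If $\ell=m\pi$ with $m$ even, then $0$ is a double zero and continues as the roots of $\lambda^2-q(A)\lambda+p(A)$, where $p,q$ are real analytic and*

$$
p(A)=\tfrac4{15}A+O(A^2),\qquad q(A)=\tfrac{4\ell}{25}A+O(A^2). \tag{3.3}
$$

*Proof.* Take $\beta=1$ in $F$. By scaling, the zeros at level $A$ are $(1+A)^{3/2}$ times those of $F'(\ell+\delta,\cdot)$, where $\delta=\ell(\sqrt{1+A}-1)=\frac\ell2A+O(A^2)$.

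(a) Let the zero be $i\omega$. Near it, $F=\sum e^{\mu_jy}/\rho_j$ with $\rho_j=3\mu_j^2+1$. We have $\partial_\lambda\mu_j=1/\rho_j$, and $\sum1/\rho_j=\sum\mu_j/\rho_j=0$ identically in $\lambda$.

At $\lambda=i\omega$, the $\xi_j$ are three distinct real roots of $\xi-\xi^3=\omega$, so $27\omega^2<4$. Summing the residues of $\xi/[(\xi-\xi^3-\omega)(1-3\xi^2)]$ gives

$$
\Sigma:=\sum_j\frac{\xi_j}{\rho_j^2}=\frac{9\omega}{4-27\omega^2}.
$$

Therefore, at $(\ell,i\omega)$, the three numbers

$$
\partial_\lambda F=\zeta\ell\sum\rho_j^{-2},\qquad\partial_\lambda F'=i\zeta\ell\Sigma,\qquad F''=\zeta
$$

are nonzero. So the zero is simple, and its continuation $\lambda(\delta)$ has nonzero derivative at $0$. Since $F'(\ell,i\omega)=0$, the function $F(\ell+\delta,\lambda(\delta))$ vanishes exactly to first order. The functions $e^{i\xi_jy}$ are orthogonal on $(0,\ell)$, whence at $\delta=0$

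$$
\mathcal Q=\ell\sum\frac{\xi_j^4-\xi_j^2}{\rho_j^2}=-\ell\omega\Sigma<0.
$$

Now (3.2) gives (a).

(b), (c) Write $F'=\sum_{n\ge0}\lambda^nG_n(y)$. The Laplace transform of $G_n$ is $s^{-n}(s^2+1)^{-n-1}$, so

$$
\begin{aligned}
G_0&=\sin y,\qquad G_1=1-\cos y-\tfrac y2\sin y,\qquad G_2=y+\tfrac78y\cos y+\tfrac{y^2-15}8\sin y,\\
G_3&=\tfrac{y^2}2-4+\big(4-\tfrac5{16}y^2\big)\cos y+\big(\tfrac{29}{16}y-\tfrac1{48}y^3\big)\sin y.
\end{aligned}
$$

For odd $m$, $F'(\ell+\delta,\lambda)=-\delta+2\lambda+O(\delta^2+|\lambda|^2)$, which gives (b). For even $m$,

$$
F'(\ell+\delta,\lambda)=\delta\Big(1-\frac\ell2\lambda\Big)+\frac{15\ell}8\lambda^2\Big(1+\frac\ell{10}\lambda\Big)+O\big(\delta^2+|\delta||\lambda|^2+|\lambda|^4\big).
$$

By Weierstrass preparation, this is a nonvanishing function times $\lambda^2-\tilde q(\delta)\lambda+\tilde p(\delta)$. Comparing the coefficients of $\delta$ and $\delta\lambda$ gives $\tilde p'(0)=\frac8{15\ell}$ and $\tilde q'(0)=(\frac\ell2+\frac\ell{10})\tilde p'(0)=\frac8{25}$. This proves (3.3). ∎

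In case (c), the roots are real with opposite signs for small $A<0$. For small $A>0$ they are complex conjugates with positive real part.

### 3.3. Counting the unstable eigenvalues

*Proof of Theorem 1.1.* The last assertion is contained in Lemma 3.1. If $c<c_1$, then $r(c)=0$ and $\Delta$ has no imaginary zero. Moreover $\mathcal Q>0$ by the Poincaré inequality for $F'\in H_0^1$. By (3.2), all zeros of $\Delta$ have negative real part, and $n(c)=0$.

Suppose $\mathcal L_cw=\lambda w$ with $\operatorname{Re}\lambda\ge0$ and $\|w\|=1$. By (2.1), $\|w\|_{H^1}\le C$, and hence $|\lambda|\|w\|_{H^{-2}}\le C$. Compactness of $H^1\subset L^2$ bounds $\|w\|_{H^{-2}}$ from below. So these eigenvalues are bounded, locally uniformly in $c$.

By Rouché's theorem, $n$ can change only at critical levels. These are isolated, as noted in [2], since $3(1+c)L^2/\pi^2$ is then an integer. At a critical level, let $r_0$ be the number of pairs with $k\ne l$. Proposition 3.2 gives

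$$
n(c\pm0)=n(c)+r_0+e_\pm,\qquad (e_-,e_+)=
\begin{cases}(0,0),& c\notin\{c_m\},\\ (0,1),& c=c_m,\ m\text{ odd},\\ (1,2),& c=c_m,\ m\text{ even}.\end{cases}
$$

A pair with $k=l$ exists exactly in the last case, so $r_0+e_-=r(c)$. Thus $n(c)=n(c-0)-r(c)$. Also $n(c+0)-n(c-0)$ equals $1$ at each $c_m$ and $0$ elsewhere. Formula (1.3) follows. ∎

## 4. Free dynamics in the critical length

### 4.1. The reduced system

We work in the normalized setting, with $k=10$ in Proposition 2.3. Let $\lambda_j(A)$ be the eigenvalues of Proposition 3.2(a) for which $\lambda_j(0)=i\omega_j$ with $\omega_j>0$. The $\omega_j$ are distinct. There are none if $\ell$ is an odd multiple of $\pi$, because then $3\ell^2/4\pi^2$ is not an integer.

**Lemma 4.1.** *There are coordinates $X=(A,Y)$ on $\mathcal M$ in which $(A,0)$ is the constant $A$, and the eigenvalues of $\partial_Y\dot Y(A,0)$ are those listed in Proposition 3.2. If $\ell=m\pi$ with $m$ odd, then $Y=B\in\mathbb R$ and*

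$$
\dot A=B+O(B^2),\qquad\dot B=\lambda_0(A)B+O(B^2). \tag{4.1}
$$

*If $m$ is even, then $Y=(B,D,Z)$ with $B,D\in\mathbb R$ and $Z_j\in\mathbb C$, and up to terms $O(|Y|^2)$,*

$$
\dot A=B,\qquad\dot B=D,\qquad\dot D=-p(A)B+q(A)D,\qquad\dot Z_j=\lambda_j(A)Z_j. \tag{4.2}
$$

*Proof.* Small constants lie in $\mathcal M$. The tangent space at the constant $A$ is invariant under $\mathcal L_A$, and the restriction of $\mathcal L_A$ is the linearization of the reduced field. By continuity and a count of multiplicities, its eigenvalues are $0$ and those of Proposition 3.2. Any chart straightening the constants now gives the first assertion.

Let $m$ be even, and expand (3.1) at level $0$ as $1+\lambda w_1+\lambda^2w_2+\cdots$. On the three-dimensional spectral subspace of the small eigenvalues of $\mathcal L_A$, consider the forms $w\mapsto(\mathcal L_A^iw)(\ell)$, $i=0,1,2$. At $A=0$ they are dual to $1,w_1,w_2$. For small $A$ they therefore have a dual basis $1,w_1(A),w_2(A)$, in which $\mathcal L_A$ is the companion matrix of $\lambda(\lambda^2-q\lambda+p)$.

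Choose eigenvectors $\phi_j(A)$ for $\lambda_j(A)$, depending smoothly on $A$. Assign the coordinates $(A,B,D,Z)$ to the point of $\mathcal M$ with the same projection on $E_0$ as

$$
A+Bw_1(A)+Dw_2(A)+\operatorname{Re}\sum Z_j\phi_j(A).
$$

In this chart the field vanishes on $Y=0$ and its linearization there is (4.2). The odd case is the same, with two forms instead of three. ∎

For even $m$, assign the *weights* $2,3,4$ to $A,B,D$, and the weight $5$ to each $Z_j$ and $\bar Z_j$. Denote by $\mathcal O_n$ any finite sum of monomials of weight at least $n$ and degree at least two in $Y$, plus a remainder $O(|X|^2|Y|^2)$.

**Lemma 4.2.** *For even $m$, the coordinates in (4.2) can be chosen so that*

$$
\dot D=-p(A)B+q(A)D-\frac\ell{25}B^2+\mathcal O_7,\qquad
\dot Z_j=\big(\lambda_j(A)+\alpha_jB+\tilde\alpha_jD\big)Z_j+\mathcal O_{10}, \tag{4.3}
$$

*with complex constants $\alpha_j,\tilde\alpha_j$.*

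*Proof.* The monomials of degree at least two in $Y$ and weight less than $10$ are

$$
B^2,\ BD,\ D^2,\ AB^2,\ ABD,\ B^3,\ BZ_k,\ B\bar Z_k,\ DZ_k,\ D\bar Z_k.
$$

Each such monomial $N$ satisfies $\dot N=i\omega_NN$ up to terms of higher weight, with $\omega_N=0$ or $\pm\omega_k$. Replacing $Z_j$ by $Z_j+\alpha N$ adds $i\alpha(\omega_N-\omega_j)$ to the coefficient of $N$ in $\dot Z_j$. It preserves (4.2) and otherwise alters only terms of higher weight. Proceeding by increasing weight, we remove all these monomials from $\dot Z_j$ except $BZ_j$ and $DZ_j$.

It remains to find the coefficient $\gamma_0$ of $B^2$ in $\dot D$. Since $\sin\ell=0$, the function $\cos x$ is orthogonal to the range of $\mathcal L_0$. Thus $I=\int_0^\ell w\cos x\,dx$ satisfies, with $y=\ell-x$,

$$
\dot I=\int_0^\ell w\,w_y\cos y\,dy. \tag{4.4}
$$

From (3.1), $w_1=y-\sin y$ and $\partial_yw_2=y-\frac32\sin y+\frac y2\cos y$. Hence

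$$
\int_0^\ell w_2\cos y\,dy=\frac{15\ell}8,\qquad
\int_0^\ell\partial_yw_2\cos y\,dy=\frac{\ell^2}8,\qquad
\int_0^\ell w_1\partial_yw_1\cos y\,dy=-\frac{\ell^2}4.
$$

The functions $1,w_1,\phi_j(0)$ belong to the range of $\mathcal L_0$. So the linear part of $I$ on $\mathcal M$ is $\frac{15\ell}8D$. Let $\iota$ be the coefficient of $AB$ in its quadratic part. No other quadratic monomial contributes to $AD$ or $B^2$ in $\dot I$. Comparing these two coefficients in (4.4) gives

$$
\frac{15\ell}8q'(0)+\iota=\frac{\ell^2}8,\qquad\frac{15\ell}8\gamma_0+\iota=-\frac{\ell^2}4.
$$

Therefore $\gamma_0=q'(0)-\ell/5=-\ell/25$. ∎

### 4.2. Construction of the trajectories

**Proposition 4.3.** *Let $m$ be odd. For small $\varepsilon>0$, system (4.1) has an orbit of size $O(\varepsilon)$ from a level $\varepsilon+O(\varepsilon^2)$ to the level $-\varepsilon$. Moreover, the origin is unstable.*

*Proof.* Both components of (4.1) are divisible by $B$. Their quotient is a regular equation $dB/dA=\lambda_0(A)+O(B)$, whose solution graphs are invariant. On $|A|\le2\varepsilon$, the solution with $B(-\varepsilon)=0$ satisfies $B=O(\varepsilon^2)$ and $dB/dA=\frac\ell4A+O(\varepsilon^2)$. Hence

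$$
B=(A+\varepsilon)\Big(\frac\ell8(A-\varepsilon)+O(\varepsilon^2)\Big).
$$

It is negative between $-\varepsilon$ and its next zero, which is $\varepsilon+O(\varepsilon^2)$. Since $\dot A$ has the sign of $B$, this arc is the required orbit.

On the graph through the origin, $\dot A=\frac\ell8A^2+O(A^3)$. This gives instability. ∎

For even $m$ we first need an elementary fact.

**Lemma 4.4.** *The function $g$ is continuous on $[-1,1]$ and smooth in the interior, and $15\eta+27g(\eta)>0$ on $[-1,1]$.*

*Proof.* For $|\eta|<1$ the boundary of $\Omega_\eta$ is a regular oval. It shrinks to $(1,0)$ as $\eta\to-1$, and the regions increase to $\Omega_1$, up to a null set, as $\eta\to1$. This gives the regularity.

Let $e_3\le e_2\le e_1$ be the roots of $a^3-3a=2\eta$. The height of $\Omega_\eta$ over $a\in[e_2,e_1]$ is proportional to $\sqrt{(a-e_2)(e_1-a)}\,\sqrt{a-e_3}$. The first factor is symmetric about the midpoint and the second is increasing. So $g\ge(e_1+e_2)/2=-e_3/2$. This is at least $1/2$ for all $\eta$, and at least $\sqrt3/2>5/9$ for $\eta\le0$. ∎

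**Proposition 4.5.** *Let $m$ be even. For every small $A_+<0$, the reduced system has an orbit of size $O(|A_+|)$ from a level $(\Theta+o(1))|A_+|$ to the level $A_+$.*

*Proof.* We follow a stable orbit of $A_+$ backward in time.

**Step 1: rescaling.** Define $\sigma,\varepsilon>0$ by $A_+=-\frac{15}4\sigma^2$ and $\varepsilon=\frac{3\ell}{20}\sigma$. Put

$$
\tau=\sigma t,\qquad(A,B,D,Z)=\tfrac{15}4(\sigma^2a,\sigma^3b,\sigma^4d,\sigma^5z),\qquad v=(b,d,z).
$$

Along orbits, primes now denote $\tau$ derivatives. On any fixed bounded set, (3.3), (4.2) and (4.3) give

$$
\begin{aligned}
a'&=b+O(\varepsilon^2|v|^2),\qquad b'=d+O(\varepsilon^2|v|^2),\\
d'&=-p_\varepsilon(a)b+\varepsilon q_\varepsilon(a)d-\varepsilon b^2+O(\varepsilon^2|v|^2),
\end{aligned} \tag{4.5}
$$

where $p_\varepsilon(a)=a(1+O(\varepsilon^2))$, and $q_\varepsilon(a)=4a+O(\varepsilon^2)$ in $C^1$. They also give

$$
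(|z_j|^2)'=\big(\varepsilon^3k_ja^2+\varepsilon^2\hat k_jb+\varepsilon^3\tilde k_jd\big)|z_j|^2+O(\varepsilon^4|v||z|), \tag{4.6}
$$

with real constants, and $k_j>0$ by Proposition 3.2(a).

Let $P(a)=\int_0^ap_\varepsilon$ and $V(a)=\int_0^aP$. Define

$$
K=d+P(a)-\varepsilon q_\varepsilon(a)b,\qquad H=\tfrac12b^2-Ka+V(a),\qquad s=\sqrt{2K},\qquad\eta=\frac{3H}{s^3}.
$$

From (4.5),

$$
\begin{gathered}
K'=-5\varepsilon b^2+O(\varepsilon^2|v|^2),\qquad H'=9\varepsilon ab^2+O(\varepsilon^2|v|^2),\\
(H+9\varepsilon bd)'=9\varepsilon d^2+O(\varepsilon^2|v|^2).
\end{gathered} \tag{4.7}
$$

At $\varepsilon=0$, system (4.5) is $a'''+aa'=0$, with first integrals $K=d+a^2/2$ and $H$. On each surface of constant $K>0$ it has a saddle at $a=-s$, where $\eta=1$, and a center at $a=s$, where $\eta=-1$. Its closed orbits are the images of $\partial\Omega_\eta$, $|\eta|<1$, under $(a,b)\mapsto(sa,s^{3/2}b)$.

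Let $\mathcal K$ be the compact set defined, at $\varepsilon=0$, by

$$
\tfrac14\le K\le\Theta^2,\qquad a\ge-s,\qquad\eta\le1,\qquad z=0.
$$

Fix $M$ such that $\mathcal K$ lies in the ball of radius $M-1$. All estimates below take place in the ball of radius $M$.

For $\frac14\le K\le\Theta^2$, let $a_*(K)=-s+O(\varepsilon^2)$ be the negative root of $P(a)=K$. Put $H_*(K)=V(a_*)-Ka_*$. Then $H_*=s^3/3+O(\varepsilon^2)$ and $dH_*/dK=-a_*$.

The equilibrium $(a,v)=(-1,0)$ has exactly one eigenvalue with negative real part, and its eigenvector has nonzero $a$ component. Take the orbit on its stable manifold that approaches it from $a>-1$. Along this orbit $|v|=O(a+1)$ decays exponentially. By (4.7), $K-K(+\infty)=O((a+1)^2)$, while $a_*(K(+\infty))=-1$. So, for large $\tau$,

$$
\tfrac14<K<\Theta^2,\qquad a>a_*(K),\qquad|(a,v)|<M. \tag{4.8}
$$

Let $(\tau_0,\infty)$ be the maximal interval on which (4.8) holds, and set

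$$
J(\tau)=\varepsilon\int_\tau^\infty|v|^2\in(0,\infty).
$$

Steps 2–4 show that, for small $\varepsilon$, no inequality in (4.8) can become an equality at a finite $\tau_0$.

**Step 2: the rotating modes.** The quantity

$$
E=\sum_jk_j^{-1}\big(1-\varepsilon^2\hat k_ja+\varepsilon^3(2k_j-\tilde k_j)b\big)|z_j|^2
$$

is comparable to $|z|^2$. We have $a^2+2d=2K+O(\varepsilon)$ and $2K>\frac12$. So (4.5) and (4.6) yield

$$
E'=\varepsilon^3(a^2+2d)|z|^2+O(\varepsilon^4|v||z|)\ge\tfrac14\varepsilon^3|z|^2-C\varepsilon^5|v|^2.
$$

Since $E(+\infty)=0$, integration over $(\tau,\infty)$ gives

$$
|z(\tau)|^2\le C\varepsilon^4J(\tau),\qquad\varepsilon\int_\tau^\infty|z|^2\le C\varepsilon^2J(\tau). \tag{4.9}
$$

**Step 3: trapping.** Let $W=H+9\varepsilon bd-H_*(K)$. Then $W(+\infty)=0$, and by (4.7),

$$
W'=\varepsilon(9d^2+5sb^2)+O(\varepsilon^2|v|^2).
$$

As $5s>3$, this and (4.9) imply

$$
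W(\tau)\le-J(\tau)<0. \tag{4.10}
$$

At a point where $a=a_*(K)$, we would have $d=\varepsilon q_\varepsilon(a)b$ and $W=(\frac12+O(\varepsilon^2))b^2\ge0$. Hence that boundary is not reached.

Since $W$ is bounded, (4.10) also gives $J\le C$. Thus $z=O(\varepsilon^2)$, and integration of (4.7) gives

$$
s(\tau)^2=1+10\varepsilon\int_\tau^\infty b^2+O(\varepsilon),\qquad\eta s^3\le1+O(\varepsilon). \tag{4.11}
$$

In particular $K\ge\frac12-O(\varepsilon)$ and $\eta\le1+O(\varepsilon)$. The orbit therefore satisfies the conditions defining $\mathcal K$ up to $O(\varepsilon)$. By compactness it stays within $o(1)$ of $\mathcal K$. This excludes $K=\frac14$ and $|(a,v)|=M$, and shows that $|\eta|\le1+o(1)$.

**Step 4: an adiabatic invariant.** Extend $g$ by constants outside $[-1,1]$. Near that interval define

$$
\Gamma(\eta)=\int_{-1}^\eta\frac{5\,d\xi}{15\xi+27g(\xi)},\qquad G=\log s+\Gamma(\eta).
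$$

We claim that, uniformly on $(\tau_0,\infty)$,

$$
G=\log\Theta+o(1)\quad\text{as }\varepsilon\to0. \tag{4.12}
$$

This holds at $\tau=+\infty$. By (4.7),

$$
G'=\varepsilon f+O(\varepsilon^2|v|^2),\qquad f=\frac{135\,\big(a-sg(\eta)\big)b^2}{s^3\big(15\eta+27g(\eta)\big)}.
$$

The error has integral $O(\varepsilon)$, because $J\le C$. To treat $f$, fix a small $\theta>0$. Take a smooth partition of unity $1=\chi_-+\chi_0+\chi_+$ in the variable $\eta$, with $\chi_\pm$ supported in $\{\pm\eta\ge1-\theta\}$ and $\chi_0$ compactly supported in $(-1,1)$.

At any time $\tau_1$ with $\eta(\tau_1)\ge1-\theta$, (4.11) gives $\varepsilon\int_{\tau_1}^\infty b^2\le C(\theta+\varepsilon)$. Hence $\varepsilon\int|\chi_+f|\le C(\theta+\varepsilon)$.

Next, we have

$$
\tfrac13s^3(\eta+1)=\tfrac12b^2+\tfrac16(a-s)^2(a+2s)+O(\varepsilon^2),
$$

and $a+2s$ is bounded below by a positive constant. On the support of $\chi_-$, both $|a-s|$ and $|g(\eta)-1|$ are therefore at most $C(\sqrt\theta+\varepsilon)$. Since $J\le C$, we get $\varepsilon\int|\chi_-f|\le C(\sqrt\theta+\varepsilon)$.

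Finally, let $f_0(a,b,d)$ be the function $\chi_0f$ at $\varepsilon=0$ on the union of the closed orbits, extended by zero. Along each closed orbit, Green's formula and the definition of $g$ give

$$
\oint\big(a-sg(\eta)\big)b^2\,d\tau=\oint\big(a-sg(\eta)\big)b\,da=0.
$$

We may thus integrate $f_0$ along the closed orbits, starting from the section $\{b=0,\ d<0\}$. This defines a smooth function $\varphi$ whose derivative along the limit flow is $f_0$, and which is supported on the orbits with $\eta\in\operatorname{supp}\chi_0$. On this support $|(b,d)|$ is bounded below, for the range of $K$ considered.

Along our orbit we therefore have $\chi_0f=\varphi'+O_\theta(\varepsilon|v|^2)$. Consequently $\varepsilon\int_\tau^\infty\chi_0f=O_\theta(\varepsilon)$.

Altogether $|G(\tau)-G(+\infty)|\le C\sqrt\theta+C_\theta\varepsilon$, with $C$ independent of $\theta$. This proves (4.12). Since $\Gamma(\eta)\ge-o(1)$, it follows that $K\le\frac12\Theta^2+o(1)$. The last boundary in (4.8) is excluded, and $\tau_0=-\infty$.

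**Step 5: the initial level.** For fixed small $\varepsilon$, we have $v\in L^2(\mathbb R)$ and $v'$ is bounded. So $v\to0$ as $\tau\to-\infty$. By (4.7), $K$ has a limit $K_-$, and $P(a)\to K_-$. Thus $a$ tends to one of the two roots of $P(a)=K_-$.

The negative root would give $W(-\infty)=0$, contrary to (4.10). Hence $a(-\infty)=s(-\infty)+O(\varepsilon^2)$ and $\eta(-\infty)=-1+O(\varepsilon^2)$. Now (4.12) gives $a(-\infty)=\Theta+o(1)$. Undoing the scaling finishes the proof. ∎

### 4.3. Stability and crossing of levels

*Proof of Theorem 1.2.* We distinguish three cases.

**First case: $c<c_1$.** By Theorem 1.1, the eigenvalue $0$ is simple and all the others have negative real part. Let $\Pi$ be the spectral projection on the constants and let $\Pi_s=\mathrm{Id}-\Pi$. Choose $T$ such that $S(T)$ has norm at most $\frac14$ on the range of $\Pi_s$.

Since $\mathcal G(\Pi w)=0$, (2.4) gives $\|\mathcal G(w)\|\le C\|w\|\|\Pi_sw\|$. As long as $w^n=w(nT)$ is small, it follows that

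$$
\|\Pi_sw^{n+1}\|\le\tfrac12\|\Pi_sw^n\|,\qquad\|\Pi(w^{n+1}-w^n)\|\le\|\Pi_sw^n\|.
$$

By induction, $\|w^n\|\le C\|w^0\|$ for all $n$, and $w^n$ converges to a constant with error at most $C2^{-n}\|w^0\|$. For intermediate times, compare with that constant solution using Proposition 2.2.

**Second case: $c>c_1$ and $c\ne c_2$.** We show that $n(c)\ge1$. Put $\nu=L\sqrt{1+c}/\pi>1$, so that $n(c)=\lceil\nu\rceil-1-r(c)$.

If $\nu\le3$, the equation $k^2+kl+l^2=\frac34\nu^2$ has no solution, since $\frac34\nu^2<7$ and $\nu\ne2$. If $\nu>3$, each $k$ determines at most one $l$, and $(k+\frac12)^2<\frac34\nu^2$. So $r(c)<\frac{\sqrt3}2\nu-\frac12$, and

$$
n(c)>\Big(1-\frac{\sqrt3}2\Big)\lceil\nu\rceil-\frac12\ge\frac72-2\sqrt3>0.
$$

Now we use [8, Theorem 5.1.5]: the origin is unstable for a continuous map $w\mapsto Sw+O(\|w\|^2)$ of a Banach space if $S$ is bounded and has spectral radius greater than $1$. By Proposition 2.2, this applies to the time-one map.

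**Third case: $c=c_1$ or $c=c_2$.** Here $n(c)=0$, so the nonlinear terms decide. It suffices to prove instability on $\mathcal M$, where $\|w\|$ is comparable to $|X|$. For $c_1$ this is part of Proposition 4.3.

For $c_2$ we have $r(c_2)=1$, so $Y=(B,D)$. For a large constant $\Lambda$, put

$$
U=D+\int_0^Ap-q(A)B-\Lambda BD.
$$

By (3.3), (4.2) and (4.3),

$$
\dot U\le-\frac\ell5B^2-\Lambda D^2+C(|BD|+D^2)+C_\Lambda|X||Y|^2,
$$

with $C$ independent of $\Lambda$. Fix $\Lambda$ large, and then a small ball on which $\dot U\le-\frac\ell{10}|Y|^2$ and $U(A,0)\ge0$.

Start from $(0,0,D_0)$ with $D_0<0$ arbitrarily small. If the orbit stayed in the ball, then $Y\in L^2(0,\infty)$, so $Y(t_n)\to0$ along some sequence. This would give $\liminf U(t_n)\ge0$, whereas $U\le D_0<0$. Hence $c_2$ is unstable. ∎

*Proof of Theorem 1.3.* Part (ii) follows from Propositions 4.3 and 4.5 and Remark 2.4.

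For (i), choose $\delta$ so small that the connection lies in the center manifold at $c_*$. If $L\notin\mathcal R_{c_*}$, that manifold has dimension one and consists locally of constants, so no such connection exists.

Otherwise, normalize, and let $(A_+,0)$ be the final point, with $A_+\ne0$. Suppose that $\ell\notin\pi\mathbb N^*$ or that $A_+>0$. By Lemma 4.1 and Proposition 3.2, all eigenvalues of $\mathsf M=\partial_Y\dot Y(A_+,0)$ have positive real part. As $t\to+\infty$ we have $\dot Y=(\mathsf M+o(1))Y$, so a suitable positive definite quadratic form of $Y$ is eventually nondecreasing.

Since $Y\to0$, it vanishes for large $t$. By uniqueness for the reduced system the solution is constant, a contradiction. ∎

## 5. Conclusion and open issues

The two families in $\mathcal R_c$ play the same role in Theorem A, but they have different effects on the free equation. Passing a level $c_m$ adds one unstable direction, and small solutions can fall through that level. At any other critical level the index drops at that single value, and no small connection crosses it. The two effects can coincide. When $L\sqrt{1+c}=14\pi$, the pairs are $(7,7)$, $(2,11)$ and $(11,2)$. The index is $13$ just below this level, $10$ at it, and $14$ just above it.

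### 5.1. Neumann *versus* Dirichlet conditions

For (1.1), eigenvalues touch the imaginary axis from the left at a critical length, with the quadratic rate studied in [12]. By Lemma 3.1 and Proposition 3.2(a), the Neumann system has the same nonzero critical frequencies, but its eigenvalues touch the axis from the right. This matters for control strategies that wait at a constant. Below $c_1$, small errors remain small for all time. At or above $c_1$, arbitrarily small errors can grow to a fixed size if the wait is long enough.

### 5.2. Large solutions

Theorem 1.3 concerns small connections only, and it does not classify all of them. We do not know whether every connection satisfies $c_+<c_-$, or whether a single connection can cross several of the levels $c_m$. The long-time behavior of a general solution leaving an unstable level is also open.

## References

[1] M. A. Caicedo, R. A. Capistrano-Filho and B.-Y. Zhang, *Neumann boundary controllability of the Korteweg–de Vries equation on a bounded domain*, SIAM J. Control Optim. 55 (2017); arXiv:1508.07525.

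[2] R. A. Capistrano-Filho and J. S. da Silva, *Boundary controllability of the Korteweg–de Vries equation: The Neumann case*, arXiv:2310.04977.

[3] R. A. Capistrano-Filho, S.-M. Sun and B.-Y. Zhang, *General boundary value problems of the Korteweg–de Vries equation on a bounded domain*, Math. Control Relat. Fields 8 (2018); arXiv:1703.08154.

[4] J. Chu, J.-M. Coron and P. Shang, *Asymptotic stability of a nonlinear Korteweg–de Vries equation with critical lengths*, J. Differential Equations 259 (2015); arXiv:1306.3637.

[5] B. Fiedler and S. Liebscher, *Takens–Bogdanov bifurcations without parameters, and oscillatory shock profiles*, in Global Analysis of Dynamical Systems, IOP, Bristol, 2001.

[6] B. Fiedler, S. Liebscher and J. C. Alexander, *Generic Hopf bifurcation from lines of equilibria without parameters. I. Theory*, J. Differential Equations 167 (2000).

[7] M. Haragus and G. Iooss, *Local Bifurcations, Center Manifolds, and Normal Forms in Infinite-Dimensional Dynamical Systems*, Springer, 2011.

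[8] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Math. 840, Springer, 1981.

[9] R. Krechetnikov and J. E. Marsden, *Dissipation-induced instabilities in finite dimensions*, Rev. Modern Phys. 79 (2007).

[10] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, Vol. I, Springer, 1972.

[11] H.-M. Nguyen, *Decay for the nonlinear KdV equations at critical lengths*, J. Differential Equations 295 (2021).

[12] J. Niu and S. Xiang, *Stability of a Korteweg–de Vries equation close to critical lengths*, arXiv:2603.27605.

[13] G. Perla Menzala, C. F. Vasconcellos and E. Zuazua, *Stabilization of the Korteweg–de Vries equation with localized damping*, Quart. Appl. Math. 60 (2002).

[14] I. Rivas, M. Usman and B.-Y. Zhang, *Global well-posedness and asymptotic behavior of a class of initial-boundary-value problem of the Korteweg–de Vries equation on a finite domain*, Math. Control Relat. Fields 1 (2011).

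[15] L. Rosier, *Exact boundary controllability for the Korteweg–de Vries equation on a bounded domain*, ESAIM Control Optim. Calc. Var. 2 (1997).

[16] S. Tang, J. Chu, P. Shang and J.-M. Coron, *Asymptotic stability of a Korteweg–de Vries equation with a two-dimensional center manifold*, Adv. Nonlinear Anal. 7 (2018); arXiv:1604.01128.
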